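# Political districting with few county splits in graphs without long corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redistricting folklore says that $k$ districts can be drawn with $k-1$ county splits. Shahmizad and Buchanan showed that, in general, no function of $k$ suffices. We prove that this failure requires a long *corridor*: a chain of bottlenecks attached to the rest of the state through at most two counties. Suppose that the county graph is connected, its longest corridor has length $\lambda$, and county populations may be divided freely. Then there are $k$ contiguous, exactly balanced districts with $O(\lambda k\log k)$ county splits, whatever the number of counties. In particular, $O(k\log k)$ splits suffice in every 3-connected graph, while 2-connected graphs admit no bound in terms of $k$. For planar graphs the bound improves to $O(\lambda k)$, which is optimal up to a constant factor. The planar bound is achieved by districts drawn on the map, provided that counties are simple polygons with a 2-connected adjacency graph, residents are points, and district lines may be placed freely.

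## 1. Introduction

Many states require map drawers to keep counties together, and courts compare plans by counting *county splits*. A county that meets $d$ districts contributes $d-1$ of them. The customary benchmark for $k$ districts is $k-1$ splits. It comes from a simple picture: arrange the counties along a path, and cut whenever a district is full.

Shahmizad and Buchanan (2025) showed that this picture can fail badly. A claw-shaped state can need more than $k-1$ splits, and stretching the claw makes two districts need arbitrarily many. Yet none of the 140 real instances that they solved needed more than $k-1$. This raises a basic question. Which features of a county graph can force many splits, and how many are needed when those features are absent?

We study this question at the county level, as in their *Sketch* step. Let $G=(C,E)$ be the county graph, and let $p_c\ge0$ be the population of county $c$.

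**Definition 1.** A *sketch* with targets $t_1,\dots,t_k$ consists of connected sets $D_1,\dots,D_k$ that cover $C$, together with amounts $z_{cj}\ge 0$ such that:

1. $z_{cj}=0$ unless $c\in D_j$;
2. $\sum_j z_{cj}=p_c$ for every county $c$;
3. $\sum_c z_{cj}=t_j$ for every district $j$.

Its number of *county splits* is $\sum_j|D_j|-|C|$.

A district is thus charged even for a county that it only passes through. Every contiguous plan gives a sketch with the same number of splits. Unlike Shahmizad and Buchanan's integer program, we allow several districts to cross the same county line.

One might blame the stretched claw on its cut vertices. However, we will see that five districts can need arbitrarily many splits in a planar graph with no cut vertex. The relevant feature is the following one. Here and below, a *block* is a maximal connected subgraph with no cut vertex of its own.

**Definition 2.** The *block diameter* $d(H)$ of a connected graph $H$ is the largest number of blocks on a path of its block–cut tree, and is zero for a single vertex. A *corridor* of $G$ is a connected induced subgraph $H$ in which at most two vertices have neighbors outside $H$. The *corridor length* $\lambda(G)$ is the least positive integer that is at least $d(H)$ for every corridor $H$.

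For example, a string of $\ell+1$ counties that touches the rest of the state only at its ends is a corridor of block diameter $\ell$. Every 3-connected graph has $\lambda=1$, because its only corridors are vertices, edges and the whole graph.

Our results hold for all county populations, and for all targets that sum to the total population and are each at least half the average. This includes exact equality and 1-person deviation.

1. Every connected county graph has a sketch with at most $20\lambda k\log_2(16k)$ splits, and one can be found in polynomial time (Theorem 1).
2. If the graph is planar, then $200\lambda k$ splits suffice (Theorem 1). Some planar 2-connected graphs need $\Omega(\lambda k)$ (Proposition 1).
3. If the counties are simple polygons with a 2-connected graph, residents are points, and the targets are integers, then the planar bound is achieved by districts drawn on the map (Theorem 2). Lakes and four-corner points are allowed.

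So the folklore has the right order of magnitude on every planar graph of bounded corridor length. On every other graph of bounded corridor length, it is right up to a logarithmic factor. These are structural results: the constants are too large to help with a particular state, and our district lines need not follow census blocks.

*Outline.* Section 2 reviews related work and fixes notation. Section 3 shows that corridors can force many splits and proves three lemmas. Section 4 gives a construction in three steps, called *Tour*, *Sweep* and *Draw*. Section 5 collects the final results, including an approximate converse to weak split duality. Section 6 concludes.

## 2. Background and Literature Review

### 2.1. County Splits and Connected Partitions

Suppose that district populations must lie in $[L,U]$. A *county clustering* partitions the counties into connected sets $C_i$ with positive integer sizes $k_i$ that sum to $k$ and satisfy $Lk_i\le p(C_i)\le Uk_i$. If there are at most $c$ clusters in any clustering, then every plan has at least $k-c$ splits (Carter et al. 2020). Shahmizad and Buchanan (2025) call this *weak split duality*. They found it to be tight on all their real instances, and showed that its gap is unbounded in general.

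Buchanan et al. (2023) showed that fewer than $k-1$ splits are often possible even under 1-person deviation. The samplers of McCartan and Imai (2023) and O'Sullivan et al. (2026) produce plans with at most $k-1$ splits, and so presuppose that such plans exist.

The known general existence results make strong assumptions. A Hamiltonian path gives a sketch with $k-1$ splits, and 4-connected planar graphs have one (Tutte 1956). Győri (1978) and Lovász (1977) proved that a $k$-connected graph has a partition into $k$ connected parts of prescribed sizes. Chen et al. (2007) gave a weighted version, and Hajiaghayi et al. (2026) gave polynomial-time algorithms. Borndörfer et al. (2021) obtain approximate balance in $k$-connected graphs and in graphs without large induced stars.

Every 3-connected planar graph has a spanning closed walk that visits no vertex more than twice (Gao and Richter 1994), but the number of repeated vertices can grow with the graph. In fair division, Sandomirskiy and Segal-Halevi (2022) minimize the number of shared objects without contiguity. Bei and Suksompong (2019) divide the edges of a graph into connected shares with approximate fairness.

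We know of no earlier bound for 3-connected graphs that is independent of the number of vertices. Nonplanar graphs do arise in this application: about a quarter of the state-level census tract graphs examined by Anderson et al. (2026) are nonplanar.

We use several classical ideas. Lemma 2 rests on $st$-numberings (Lempel et al. 1967). Lemma 3 shrinks a heavy component by rerouting, in the manner of Tutte (1963) and Gyárfás (1987). Lemma 4 is the usual construction of a noncrossing Euler tour. The exchange in Lemma 5 is a weighted form of the one used by Chvátal and Erdős (1972).

### 2.2. Terminology and Notation

Throughout, $G$ is simple and connected, $\lambda=\lambda(G)$, $k\ge2$, and $P=p(C)>0$, where $p(S)=\sum_{c\in S}p_c$. Logarithms have base 2. Targets are *admissible* if they sum to $P$ and each is at least $P/(2k)$.

For any edge $uv$ of a block, the vertices of the block can be listed from $u$ to $v$ so that every other vertex has both an earlier and a later neighbor (Lempel et al. 1967). Such a list is an *$st$-numbering*.

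Let $K$ be a connected graph with a root $\rho$. A vertex $u$ is an *ancestor* of $v$ if every $\rho$–$v$ path contains $u$; in particular, $v$ is its own ancestor. This is the ancestor relation of a tree on the vertices of $K$, and *levels* refer to that tree. The vertices one level below $u$ are the other vertices of the blocks that hang from $u$.

Write $K_u$ for the subgraph induced by the descendants of $u$. It is connected, and only $u$ can have neighbors in the rest of $K$. A *branch* at $u$ is a component of $K_u-u$. The edges from $u$ to a branch all lie in one block, called the *top block* of the branch.

A *walk* is a sequence of counties, called its *visits*, in which consecutive entries are equal or adjacent. A *tour* is a cyclic sequence of this kind. The *excess* of a walk or tour is its number of visits minus its number of distinct counties. Deleting visits never increases the excess.

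Given a tour, a *pocket* is a component of the graph left after deleting the counties on the tour. A *gate* is a pocket vertex with a neighbor on the tour. Every pocket has a gate. In a rooted pocket $K$, a vertex $v$ is *live* if $K_v$ contains a gate, and a branch is *live* if it contains a gate.

## 3. Corridors

First, we show that long corridors can force many splits, even in a planar graph without cut vertices and even with a generous population tolerance.

**Proposition 1 (Corridors force splits).** *Let $k$ be a multiple of 5, and let $\ell\ge4$ be even. There is a 2-connected planar graph with corridor length $\ell$ and positive integer populations in which every sketch with a $\pm5\%$ deviation has at least $(\ell/2-1)k/5$ county splits.*

*Proof.* Let $F$ be a 3-connected cubic planar graph with $4k/5$ vertices, namely $K_4$ or a prism. Replace each of its $6k/5$ edges by a path with $\ell$ edges, and call the middle vertex of each path a *city*.

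Since $F$ is 3-connected, every 2-vertex cut of the new graph lies on one of these paths. So a corridor other than the whole graph is either a subpath of such a path, or the graph left by deleting the interior of such a subpath. Hence the corridor length is $\ell$.

Give each city $M$ people and every other county one person. The ideal population exceeds $1.2M$, so for large $M$ every district must meet two cities. It therefore contains a path between two cities with no other city on it. This path passes through one vertex of $F$, to which we charge the district. It also contains two of the three *arms* at that vertex, where an arm consists of the $\ell/2-1$ counties between the vertex and a city.

If $a\ge 2$ districts are charged to a vertex, then its arms carry at least $(2a-3)(\ell/2-1)\ge(a-1)(\ell/2-1)$ splits. The latter bound is trivial for $a\le1$. Summing over the vertices of $F$ gives $(k-4k/5)(\ell/2-1)$. □

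Ruling out corridors does not restore the value $k-1$ itself.

**Proposition 2.** *For each $k\ge2$, some 3-connected instance needs at least $2k-4$ splits for equal targets.*

*Proof.* In $K_{3,k+1}$, give population 1 to each of the $k+1$ counties on one side and 0 to the other three. Each district needs two populated counties, and hence one of the other three. So there are at least $3k-(k+4)$ splits. □

The next lemma expresses what short corridors provide. Away from the tour, a pocket must keep branching.

**Lemma 1 (Branching).** *Let $v$ be a live vertex of a rooted pocket $K$, and let $q\ge1$. If no gate of $K_v$ is fewer than $q(\lambda+1)$ levels below $v$, then at least $2^q$ live vertices lie exactly $q(\lambda+1)$ levels below $v$.*

*Proof.* By induction, it suffices to treat $q=1$. Some live vertex $u$ lies $\lambda+1$ levels below $v$. If it is the only one, then every gate of $K_v$ lies in $K_u$. Delete $K_u-u$ from $K_v$. In the remaining connected graph, only $u$ and $v$ have outside neighbors in $G$. This is a corridor with $\lambda+1$ blocks between $u$ and $v$, a contradiction. □

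We also need two lemmas about arbitrary connected graphs with vertex populations.

**Lemma 2 (Two districts).** *Let $H$ be connected, let $a$ and $b$ be vertices of $H$ (possibly equal), and let $0\le x\le p(H)$. There is a sketch of $H$ with districts $A\ni a$ and $B\ni b$, targets $x$ and $p(H)-x$, and at most $d(H)+1$ splits. If the data are integers, then so are the assigned amounts.*

*Proof.* Add vertices $a',b'$ and edges $a'a$, $a'b'$, $b'b$, and root the graph at $a'$. Take an $st$-numbering $a',v_1,\dots,v_m,b'$ of the block containing $a'b'$. Then $v_1=a$ and $v_m=b$, and the subgraphs $H_{v_i}$ partition the vertices of $H$.

We proceed in rounds. Each round starts with a list $v_1,\dots,v_m$ and with the amount $x$ that $A$ still needs. Choose $i$ such that
$$\sum_{h<i}p(H_{v_h})\le x\le\sum_{h\le i}p(H_{v_h}).$$
Give $H_{v_h}$ to $A$ for $h<i$ and to $B$ for $h>i$. Put $c=v_i$ in both districts, and update $x$.

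If now $x\le p_c$, then give $x$ of the population of $c$ to $A$, give the rest of $H_c$ to $B$, and stop.

Otherwise, give all of $p_c$ to $A$. List the branches at $c$ in any order, and let $Q$ be the one in which the remaining demand is met. Give the earlier branches to $A$ and the later ones to $B$. Choose any edge $cc'$ into $Q$, and take an $st$-numbering $c,v_1,\dots,v_m=c'$ of the top block of $Q$. Update $x$ and start a new round with this list.

In each round, $A$ is connected by joining each $v_h$ with $h\le i$ to an earlier neighbor. Likewise, $B$ is connected by joining each $v_h$ with $h\ge i$ to a later neighbor, except that $c'$ is joined to $c$. In the first round these paths lead to $a$ and $b$, respectively.

One vertex is shared in each round, and it lies one level below the previous shared vertex. So at most $d(H)+1$ vertices are shared. □

A *centroid* of a tree is a vertex whose deletion leaves components with at most half the population each. Every tree has one.

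**Lemma 3 (Halving).** *Root a connected graph $K$ at a centroid $\rho$ of one of its spanning trees. For any vertices $a$ and $b$, there is an $a$–$b$ walk whose deletion leaves components of population at most $p(K)/2$, and whose excess is at most the number of common ancestors of $a$ and $b$.*

*Proof.* Start with an $a$–$b$ path. Suppose that deleting the current walk leaves a component $R$ with $p(R)>p(K)/2$.

If $R$ has at least two neighbors on the walk, then there are visits to two distinct neighbors of $R$ with no visit to a neighbor of $R$ between them. Replace the part between them by a path through $R$. The excess does not increase.

If $R$ has just one neighbor $u$, then replace a visit to $u$ by $u,v,u$, where $v\in R$ is adjacent to $u$. The excess increases by one, and we charge this to $u$.

In both cases, all neighbors of $R$ stay on the walk. Any new component with more than half the population must meet $R$, so it is a proper subset of $R$. Hence the process ends. Such a proper subset has a neighbor in $R$, so any vertex charged later belongs to $R$. Thus no vertex is charged twice.

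Finally, suppose that $u\ne\rho$ is charged. A component of $K-u$ that misses $\rho$ lies within one component of the spanning tree minus $\rho$, and so has at most half the population. Since $R$ is a component of $K-u$, it must contain $\rho$. It contains neither $a$ nor $b$, so $u$ is an ancestor of both. The root $\rho$ is also a common ancestor. □

## 4. Constructing Districts with Few County Splits

A Hamiltonian path may not exist, and a walk through all counties may have to repeat many of them. We work with a tour that is allowed to miss most counties. The construction has three steps.

1. *Tour.* Find a tour of small excess whose pockets each have population at most $P/(2k)$.
2. *Sweep.* Fill the districts one at a time along the tour. Branching allows a piece deep inside a pocket to wait until one district reaches it by two different routes. At that moment it can be divided cheaply.
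3. *Draw.* For a polygonal map with a 2-connected county graph, draw the resulting sketch without crossings.

### 4.1. Tour

We place *marks* along a tour.

- Each county on the tour *owns* one mark, placed at one of its visits.
- Each pocket owns one mark for each edge that joins it to the tour. This mark is placed at a visit to the tour end of the edge. The other end is the mark's gate.

Marks at the same visit are put in some order, so that all marks are cyclically ordered. The owners partition $C$. To *cut* the tour at a mark, we replace its visit by two copies and separate them.

For nonplanar graphs, the choices above are arbitrary. For planar graphs, we always make them using the next lemma. Represent the counties by disks with disjoint interiors, and each edge by a *door*, which is an arc on the common boundary of two disks.

**Lemma 4 (Uncrossing).** *If $G$ is planar, then any tour can be replaced by one with the same counties and no greater excess that is drawn as a simple closed curve. Its marks can be placed so that the pockets, and their edges to the marks, are drawn without crossings.*

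*Proof.* A tour with one county is drawn as a small circle. Otherwise, drop immediate repetitions, and draw one strand through a door for each use of its edge. Each county on the tour now contains two strand ends per visit. Pair them by disjoint arcs, obtaining disjoint simple closed curves.

If there are several curves, then some county contains arcs of two of them, since the tour is connected. Some region of that county is then bordered by arcs of two different curves. Reconnecting these arcs across the region merges the curves. Repeat until one curve remains, and treat its arcs as visits.

Each door from a pocket opens into one of the regions just mentioned. Join the doors of each region, by disjoint arcs, to distinct points on one bordering arc. These points are the pockets' marks. The mark of a tour county is any further point of the curve in that county. □

Fix $\theta>0$, and call a pocket *heavy* if its population exceeds $2\theta$.

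Let $\alpha$ be a mark of a pocket $K$. Scan the marks after $\alpha$, and stop as soon as one of two things happens.

- We reach a mark of $K$. The scanned marks then form a *short run*.
- Without reaching a mark of $K$, the distinct owners seen have total population greater than $\theta$. The scanned marks then form a *long run*.

In either case, the owners of the marks before the last one have total population at most $\theta$. Long runs from different marks of $K$ share no marks.

**Lemma 5 (Repair).** *Suppose that all pockets have population at most $4\theta$. Let $K$ be a heavy pocket, and let $q\ge1$. Then at least one of the following holds.*

*(a) There is a tour with fewer heavy pockets, all pockets of population at most $4\theta$, and excess larger by at most $q(\lambda+1)+2$.*

*(b) There are $2^q$ marks of $K$ whose runs are long and have pairwise disjoint sets of owners.*

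*Proof.* Root $K$ as in Lemma 3. If some gate has level less than $q(\lambda+1)$, then cut the tour at one of its marks, and insert the walk from Lemma 3 that starts and ends at this gate.

Otherwise, Lemma 1 gives at least $2^q$ live vertices at level $q(\lambda+1)$. Color each mark of $K$ by the one among them that is an ancestor of its gate. Gates of different colors have at most $q(\lambda+1)$ common ancestors. For each color, choose a mark of that color such that the next mark of $K$ has a different color. If (b) fails, then one of the following two moves is available.

*A chosen mark $\alpha$ has a short run.* Let $\beta$ be the last mark of the run. Cut the tour at $\alpha$, and delete the visits from the cut up to, but excluding, the visit of $\beta$. Close the gap with the walk from Lemma 3 between the gates of $\alpha$ and $\beta$.

*The long runs of two chosen marks $\alpha,\alpha'$ share an owner $Z$.* Let $\beta,\beta'$ be marks of $Z$ in these runs. Since $Z$ has two marks, it is a pocket, and it is not $K$. Cut the tour at $\alpha$ and $\alpha'$, and delete the visits from each cut up to the corresponding visit of $\beta$ or $\beta'$. Two walks remain, one from $\beta$ to $\alpha'$ and one from $\beta'$ to $\alpha$. Join $\alpha'$ to $\alpha$ by the walk from Lemma 3, and join $\beta'$ to $\beta$ by a path in $Z$. This gives a single tour.

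In all cases, at most two visits are duplicated, and the inserted walks use counties that were not on the tour. So the excess grows by at most $q(\lambda+1)+2$.

Now consider a county that has dropped off the tour. Its own mark, and the marks of all pocket edges at it, lie strictly between $\alpha$ and $\beta$ or strictly between $\alpha'$ and $\beta'$. A new pocket containing a dropped county consists of dropped counties and parts of old pockets adjacent to them. It is therefore contained in the union of the owners of these marks, and its population is at most $2\theta$.

Every other new pocket lies inside an old one. Those inside $K$ have population at most $p(K)/2\le2\theta$. Any other old pocket contains at most one heavy new pocket, and contains none if it was not heavy. This proves (a). □

**Proposition 3 (Tour).** *There is a tour whose pockets each have population at most $P/(2k)$ and whose excess is at most $16\lambda k\log(16k)$. If $G$ is planar, then excess at most $144\lambda k$ suffices.*

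*Proof.* Start with a single county. Run phases $i=1,\dots,I$, where $I=\lceil\log(2k)\rceil$. In phase $i$, set $\theta=P/2^{i+1}$ and apply Lemma 5(a) until no pocket is heavy. At the start of the phase, all pockets have population at most $4\theta$, and fewer than $2^i$ are heavy. Note that $\sum_{i\le I}2^i<8k$.

For a general graph, take $q=i+1$. Outcome (b) is impossible, since it would give disjoint sets of total population greater than $2^q\theta=P$. So there are fewer than $8k$ repairs, each costing at most $(I+1)(\lambda+1)+2\le2\lambda\log(16k)$.

For a planar graph, apply Lemma 4 before each repair, and suppose that $h$ heavy pockets remain. We show that one of them can be repaired with a smaller $q$.

Give each owner $Z$ the capped weight $w(Z)=\min\{p(Z),\theta\}$. Partition the marks into $N$ consecutive groups, closing a group as soon as its distinct owners have capped weight at least $4\theta$. Every group then has capped weight less than $5\theta$.

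Let $\deg Z$ be the number of groups containing a mark of $Z$. The bipartite graph of groups and owners is planar, as can be seen by contracting arcs of the curve and contracting the pockets. So every set $\mathcal Z$ of owners satisfies
$$\sum_{Z\in\mathcal Z}\deg Z\le2(|\mathcal Z|+N).\tag{1}$$
Applying (1) to the owners of degree at least three gives
$$4\theta(N-1)\le\sum_Z w(Z)\deg Z\le 2P+\theta\sum_{Z:\,\deg Z\ge3}(\deg Z-2)\le2P+2N\theta .$$
Hence $N\le P/\theta+2\le3\cdot2^i$. Applying (1) to the heavy pockets now gives a heavy pocket $K$ with $\deg K\le8\cdot2^i/h$.

Suppose that (b) holds for $K$. Each of its long runs has capped weight at least $\theta$, so a group contains at most four of them entirely. Among the chosen marks in a group, only the last can have a run that leaves the group. Thus $2^q\le5\deg K\le40\cdot2^i/h$.

Consequently, (a) holds for some $q\le\log80+\log(2^i/h)$. Since $h$ decreases with each repair, the values of $q$ in phase $i$ sum to at most
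$$\sum_{h=1}^{2^i}\left(\log80+\log\frac{2^i}{h}\right)\le2^i(\log80+\log e)<8\cdot2^i .$$
The phase costs at most $2^i(8(\lambda+1)+2)\le18\lambda2^i$. Summing over the phases gives $144\lambda k$. □

### 4.2. Sweep

Fix a tour from Proposition 3, with excess $r$, and place its marks. Fix an integer $q\ge1$, to be chosen later, and set
$$\Delta=q(\lambda+1)+1,\qquad \delta=2(\Delta+\lambda)=2(q+1)(\lambda+1).$$

Root each pocket at a gate. For every vertex $u$ whose level is a positive multiple of $\Delta$, delete the edges from $u$ to each live branch at $u$. We call the resulting components *parcels*.

A parcel $X$ that does not contain the root was cut off from one vertex $u$, called its *stem*. The parcel containing $u$ is its *parent*, and $X$ is a *child* of that parcel. Let $X^+$ be the subgraph induced by $X$ and its stem, if it has one.

**Lemma 6 (Parcels).** *Each $X^+$ is a single vertex or a connected union of blocks of its pocket, and $d(X^+)\le\delta$. A parcel with no gate has at least $2^q$ children.*

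*Proof.* A parcel consists of vertices at most $\Delta$ levels below its stem (or the root), together with gateless branches hanging from the lowest of them. A gateless branch, with the vertex from which it hangs, induces a corridor. It therefore extends at most $\lambda$ further levels. This gives the first statement.

A parcel with no gate does not contain the root, so it was cut off as a live branch. It thus contains a live vertex one level below its stem. By Lemma 1, it contains $2^q$ live vertices $\Delta$ levels below its stem. None of them is a gate, so each has a live branch, which yields a child. □

The *stops* of the sweep are the marks of the tour counties and, for each parcel that has a gate, one mark whose gate lies in that parcel.

Traverse the tour once, starting with district 1 as the *current* district. Each visited county is added to the current district. When a new district becomes current, it also receives the county being visited.

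**At the stop of a county,** assign the county's population to the current district until its target is reached. If some population is left, make the next district current and continue in the same way.

**At the stop of a parcel $X_0$,** let $j$ be the current district, and build a chain $X_0,X_1,\dots$ as follows. Suppose that $X_i$ has a parent $Y$ that has no gate and is still unassigned. Append $Y$ as $X_{i+1}$ in either of two cases:

- $Y$ is *supported*: one of its children was assigned, undivided, to district $j$ at an earlier stop.
- $Y$ is *stranded*: it is not supported, and $X_i$ is its only unassigned child.

In all other cases the chain ends. Break the chain just before each supported parcel, and call the pieces *bundles*. The first parcel of a bundle is $X_0$ or is supported, and its other parcels are stranded.

Go through the bundles from last to first, assigning them to district $j$ as long as its target is not exceeded. If some bundle does not fit, then it is *divided* between districts $j$ and $j+1$, as described next. The remaining bundles go to district $j+1$, which becomes current. A parcel is *undivided* if it is not in a divided bundle.

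To divide a bundle, let $H$ be the union of the graphs $X^+$ over its parcels. The stem of its last parcel, if there is one, is only borrowed and has population zero in $H$. Let $Y$ be the first parcel of the bundle, and choose $a,b\in Y$ as follows.

- If $Y=X_0$, then $a=b$ is the gate of the stop.
- Otherwise, $a$ is the stem of a child that supports $Y$, and $b$ is the stem of the parcel preceding $Y$ in the chain.

Apply Lemma 2, with $x$ equal to the amount that district $j$ still needs. Give $A$ to district $j$ and $B$ to district $j+1$.

**Proposition 4 (Sweep).** *For admissible targets and a suitable $q$, the sweep produces a sketch with at most $r+4\lambda k\log(16k)$ splits. If $G$ is planar, then a suitable $q$ gives at most $r+39\lambda k$. Integer data give integer amounts.*

*Proof.* *Population balance.* A parcel with a gate is assigned at its stop. A parcel without a gate has children, and it is assigned no later than its last child. By induction from the leaves, all parcels are assigned.

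A chain lies within one pocket, so district $j+1$ receives at most $P/(2k)\le t_{j+1}$ from it. Hence no target is exceeded. A new district is started only when the current one is full and more population is waiting. Since the targets sum to $P$, exactly $k$ districts are used and all targets are met.

*Contiguity.* The visits of each district form a stretch of the tour. We give each undivided parcel an *anchor*.

- A supported parcel that goes to the district supporting it is anchored at a supporting child.
- Any other $X_i$ with $i\ge1$ is anchored at $X_{i-1}$.
- The parcel $X_0$ is anchored at the visit containing its stop.

An anchor is adjacent to its parcel and belongs to the same district. It is either an undivided child or a visit, so following anchors leads to the tour. In a divided bundle, $a$ is adjacent to an undivided child or a visit in district $j$, and $b$ is adjacent to one in district $j+1$. So all districts are connected.

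*Counting splits.* The tour contributes at most $r+k-1$ splits. A divided bundle with $m$ parcels has $d(H)\le m\delta$. It contributes at most $m\delta+2$ splits, including one for the borrowed stem. There are at most $k-1$ divided bundles, and each has just one parcel that is not stranded. If $\sigma$ parcels are stranded in all, then the number of splits is at most
$$r+3(k-1)+\delta(k-1+\sigma).\tag{2}$$

We bound $\sigma$ using the following claim: *a stranded parcel cannot have two undivided children in the same district.*

Indeed, two such children are assigned at different stops. Let $j$ be the current district at the start of the later stop. The earlier child lies in a district numbered at most $j$, and the later one lies in district $j$ or $j+1$. So both lie in district $j$. Their parent, being stranded, was not assigned before this stop. It would therefore have been appended as supported, a contradiction.

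*General graphs.* Take $q=\lceil\log(2k)\rceil$. By the claim, a stranded parcel has at most $k$ undivided children. It has at most $k-1$ others, since a bundle contains at most one child of any parcel. Lemma 6 gives it at least $2k$ children, so $\sigma=0$. As $\delta\le4\lambda(\log k+3)$, the bound follows from (2).

*Planar graphs.* Take $q=3$, so that $\delta\le16\lambda$. Cut the curve of Lemma 4 at its starting point and just before each stop at which the district changes. This gives one arc for each district. Call a parcel *special* if it is stranded or lies in a divided bundle. There are at most $\sigma+k-1$ special parcels.

From every other parcel, follow anchors until reaching a special parcel or an arc, and merge it with that object. Contracting the resulting disjoint connected sets gives a planar graph with at most $\sigma+2k$ nodes.

The children of a stranded parcel $Y$ lie in distinct nodes. They cannot reach the same special parcel, because they have no common descendant. They cannot reach the same arc, by the claim. So $Y$ is adjacent to at least eight nodes, each of which is an arc or a proper descendant of $Y$. Different choices of $Y$ give different pairs of nodes.

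Euler's formula now gives $8\sigma\le3(\sigma+2k)$, so $\sigma\le6k/5$. Then (2) is at most $r+3k+16\lambda(11k/5)\le r+39\lambda k$. □

### 4.3. Draw

A sketch need not be drawable, since two districts might have to cross inside a county. We show that our planar sketch avoids this problem when $G$ is 2-connected.

A *polygonal map* is a finite family of simple polygons, the counties, with disjoint interiors. Two counties are adjacent if they share a boundary segment. The residents are distinct points in the interiors of the counties.

A *drawn plan* divides the union of the counties into polygonal districts with connected interiors, with no resident on a district line. A county meets a district if their interiors intersect.

**Proposition 5 (Draw).** *Suppose that a polygonal map has a 2-connected county graph and that the targets are admissible integers. The choices in the planar sweep can be made so that its sketch comes from a drawn plan.*

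*Proof.* We first construct pairwise disjoint connected sets $\Gamma_1,\dots,\Gamma_k$ of polygonal arcs. The set $\Gamma_j$ will enter exactly the counties of $D_j$, and will cross county lines only at doors.

Start with the drawing from Lemma 4, using the counties as the disks. Cut the curve into one arc per district, as in the previous proof. For each undivided parcel, add a spanning tree and an edge to its anchor. Only the divided bundles remain.

*The edges of a block of a pocket are consecutive around each of its vertices.* This is trivial for a single edge. For a 2-connected block, the tour lies in one of its faces. Consider an edge at a vertex $c$ of the block that is not in the block. It either goes to the tour or enters a component of the pocket minus $c$ that misses the block. That component has a gate, because $c$ is not a cut vertex of $G$. So the edge lies in the face containing the tour. This face is bounded by a cycle and hence has at most one corner at $c$, which proves the assertion.

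Now consider a divided bundle, with graph $H$. The edges of $H$ at its borrowed stem are consecutive. No other bundle uses them, because only undivided parcels serve as anchors or as entries to divided bundles. We may therefore detach these edges and attach them to a private copy of the stem, placed in the same county.

The edges $a'a$ and $b'b$ in the proof of Lemma 2 are represented by edges from $a$ and $b$ into the two children that define them. If the bundle starts with $X_0$, then we use two parallel copies of the stop's edge, ending on either side of the cut in the curve.

Follow the proof of Lemma 2, drawing the connecting edges described there and spanning trees for the parts given to a single district. The only edges of $H$ that both districts may need are the edges $cc'$, and we draw these as two parallel copies when necessary. It remains to separate the districts at each shared vertex $c$.

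Each district has one *incoming* edge at $c$, chosen in the round in which $c$ became shared. These two edges divide the other edges at $c$ into two sides. The top block of each branch lies on one side, because its edges are consecutive.

List the branches on the first side, going from the incoming edge of $A$ toward that of $B$. Then list those on the second side, again going from $A$ toward $B$. For the branch $Q$, choose $cc'$ to be the last edge of its top block in this direction. If this edge is doubled, then give the earlier copy to $A$.

With these choices, the edges of $A$ and the edges of $B$ form two intervals around $c$. We can thus replace $c$ by two points in its county, one for each district. This completes the sets $\Gamma_j$.

Finally, we account for the residents. In each county $c$, choose $z_{cj}$ interior points on $\Gamma_j$ for every $j$. Some piecewise linear homeomorphism of the county fixes its boundary and carries the chosen points to its residents. Apply these homeomorphisms, and then thicken the sets $\Gamma_j$ slightly, keeping them disjoint.

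Give each remaining component of a county to a district that borders it along a segment inside that county. The districts have connected interiors and the required populations, and district $j$ meets exactly the counties of $D_j$. □

## 5. Final Results

**Theorem 1 (Few splits without long corridors).** *Let $G$ be a connected graph with corridor length $\lambda$ and nonnegative populations of total $P>0$. Let $k\ge2$, and let the targets sum to $P$ and each be at least $P/(2k)$. Then there is a sketch with at most*
$$20\,\lambda k\log_2(16k)$$
*county splits. If $G$ is planar, then there is one with at most $200\,\lambda k$. Such sketches can be found with a number of operations polynomial in $|C|$ and $k$.*

*Proof.* Add the bounds in Propositions 3 and 4. There are fewer than $8k$ repairs, and the process in Lemma 3 takes at most $|C|$ iterations. All other steps are elementary graph operations. If $\lambda$ is not known, then try every value from 1 to $|C|$ and keep the best valid sketch. □

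**Theorem 2 (Drawn plans).** *Consider a polygonal map with $P\ge k\ge 2$ residents whose county graph is 2-connected and has corridor length $\lambda$. For any admissible integer targets, there is a drawn plan with at most $200\,\lambda k$ county splits. In particular, there is such a plan with 1-person deviation.*

*Proof.* The county graph is planar, so Propositions 3–5 apply. Targets equal to $\lfloor P/k\rfloor$ or $\lceil P/k\rceil$ are admissible when $P\ge k$. □

Theorem 1 and Proposition 1 determine how much connectivity is needed. The Győri–Lovász theorem asks for connectivity $k$. When a bounded number of vertices may be shared, connectivity three is enough for every $k$.

**Corollary 1 (Connectivity three is the threshold).** *For equal targets, every 3-connected graph has a sketch with $O(k\log k)$ splits, and every 3-connected planar graph has one with $O(k)$ splits. For 2-connected planar graphs, the number of splits needed is unbounded already for $k=5$.*

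The planar bound also yields a converse to weak split duality, up to a factor that depends only on the corridors of the clusters.

**Corollary 2 (Approximate split duality).** *Let $G$ be planar, and let $0<L\le U$. Suppose that a maximum county clustering has $c$ clusters, each inducing a graph of corridor length at most $\mu$. The minimum number $s$ of splits in a sketch with district populations in $[L,U]$ satisfies*
$$k-c\le s\le400\,\mu\,(k-c).$$

*Proof.* The lower bound is weak split duality. Its proof uses only the incidences between counties and districts, so it applies to sketches. A cluster of size one needs no split. For a cluster of size $k_i\ge2$, Theorem 1 with equal targets gives at most $200\mu k_i\le400\mu(k_i-1)$ splits. Sum over the clusters. □

## 6. Conclusion and Future Work

Shahmizad and Buchanan found that the number of necessary county splits can be arbitrarily large in theory, although it is small in practice. We have shown that, for sketches, any family of instances with a fixed number of districts and unboundedly many necessary splits must contain arbitrarily long corridors. Among planar graphs of corridor length at most $\lambda$, the worst case is of order $\lambda k$.

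We do not know whether the logarithmic factor is needed for nonplanar graphs. Our lower bound for 3-connected graphs is only $2k-4$. It would also be valuable to reduce the constants, and to extend Theorem 2 to maps with cut vertices.

We make no claim that the constructed districts are compact, follow census blocks, or comply with the Voting Rights Act. Bounding the additional splits that these requirements can force is a natural next problem.
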